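# Counting Chain Graph Models: A Terminal Set Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain graphs have three standard interpretations: Lauritzen–Wermuth–Frydenberg (LWF), Andersson–Madigan–Perlman (AMP), and multivariate regression (MVR). This paper counts the independence models that they represent. An explicit bijection shows that, for every $n$, there are exactly as many AMP models as MVR models on $n$ variables. There are strictly fewer LWF models for $n\ge4$. Under each interpretation, the ratio of models to chain graphs converges to a positive constant, with error $O((3/4)^n)$, and the LWF constant is strictly the smallest. This gives the asymptotic answer to a problem of Andersson and Perlman (2006). Although the AMP and MVR families have the same size, they share only an exponentially small fraction of their models. We also obtain an exactly uniform sampler of chain graph models that runs in expected polynomial time.

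## 1 INTRODUCTION

A graphical model encodes conditional independence statements in a graph. Graphs that encode the same statements are *Markov equivalent*, and independence tests cannot tell them apart. The hypothesis space of structure learning is therefore a set of equivalence classes, or *models*. Its size measures how expressive a family of graphs is. Its ratio to the number of graphs measures how much a search space shrinks when classes replace graphs.

Chain graphs (CGs) extend directed acyclic graphs (DAGs) with a symmetric type of edge. They can be read under the LWF interpretation (Lauritzen and Wermuth, 1989; Frydenberg, 1990), the AMP interpretation (Andersson et al., 2001), or the MVR interpretation (Cox and Wermuth, 1993). None of the three resulting families contains another.

For DAGs, the ratio of classes to graphs has a positive limit (Schmid and Sly, 2022). Andersson and Perlman (2006) posed the problem of determining this ratio for AMP CGs. A related question is which interpretation represents the most models. To our knowledge, the only evidence on either question has come from exhaustive counts on very few vertices and from simulation.

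We study both questions through *terminal sets*, the sets of vertices that can be placed last in some member of a class. Our contributions are the following:

(1) We derive an exact recurrence for the number of models under each interpretation (Section 4).

(2) We construct a bijection between AMP and MVR models, and a skeleton-preserving injection from LWF models into MVR models (Section 5).

(3) We prove that the three ratios of models to graphs converge exponentially fast. We give a series for the limits and show that $0<r_{\rm LWF}<r_{\rm AMP}=r_{\rm MVR}$ (Section 6).

(4) We show that only an $O(0.93^n)$ fraction of AMP models are MVR models (Section 6).

(5) We sample models exactly uniformly in expected polynomial time (Section 7).

## 2 RELATED WORK

**Counting DAG Models.** Robinson (1973) counted DAGs by inclusion–exclusion. Gillispie and Perlman (2001) enumerated their classes on up to ten vertices and suggested that the ratio of classes to DAGs tends to about 0.267. Schmid and Sly (2022) proved that a positive limit exists, using a probabilistic analysis of the levels of a random DAG. Such behaviour is not automatic: Jahn et al. (2025) found exponentially large expected class sizes in several other settings.

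**Counting Chain Graph Models.** Steinsky (2003, 2004) counted the CGs themselves, exactly and asymptotically. Volf and Studený (1999) enumerated LWF models on up to five vertices. Peña (2007), Sonntag et al. (2015), and Sonntag and Peña (2016) estimated larger cases by Markov chain Monte Carlo. The last paper reports that AMP and MVR represent about equally many models, that this is about twice the LWF number, and that the AMP and MVR families have a large intersection. We show that the first observation is an exact identity and that the second reflects a constant factor greater than one. The third does not persist as $n$ grows.

**Transformations Within a Class.** Chickering (1995) connected equivalent DAGs by reversals of covered arrows. Sonntag and Peña (2015) studied splits of chain components that preserve equivalence. They showed that maximally oriented AMP and MVR graphs have a set of lines determined by the class, and they characterized when a model belongs to two interpretations. Our flips, closed sets, and reduced graphs are versions of these notions. We prove the properties of them that we use.

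## 3 DEFINITIONS AND CONCEPTS

Graphs are labelled, and two vertices are joined by at most one edge. An edge is an *arrow* $x\to y$ or a *line* $x-y$. (Under MVR, lines are usually drawn as bidirected edges.) A *chain graph* has no cycle that contains an arrow and traverses all of its arrows forwards. Its *components* are the connected components formed by its lines. Equivalently, no arrow lies within a component, and the arrows induce an acyclic digraph on the components. In particular, every nonempty CG has a component without children.

The *skeleton* is the underlying undirected graph. We write $pa(x)$ for the parents of $x$. The set $ne[x]$ consists of $x$ and the vertices joined to it by lines, and $ad[x]$ consists of $x$ and all vertices adjacent to it. Vertices with $ad[x]=ad[y]$ are *twins*.

A *triple* is an induced path of the skeleton on three vertices. Under AMP and MVR, the *test paths* are the triples. Under LWF, they are all induced paths on at least three vertices. Put
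$$e=2\ \text{(LWF)},\qquad e=1\ \text{(AMP)},\qquad e=0\ \text{(MVR)}.$$
A test path is *marked* if none of its edges is an arrow leaving an interior vertex, and at least $e$ of its two end edges are arrows. The marked paths are thus the minimal complexes $a\to v_1-\dots-v_k\leftarrow b$ under LWF, the triplexes under AMP, and the unshielded colliders under MVR.

We use two standard facts.

**Fact 1** (Frydenberg, 1990; Andersson et al., 2001; Wermuth and Sadeghi, 2012). *Under each interpretation, two CGs are Markov equivalent if and only if they have the same skeleton and the same marked paths.*

**Fact 2** (from the separation criteria of Levitz et al., 2001, and Richardson and Spirtes, 2002). *Under AMP and under MVR, two vertices are non-adjacent if and only if some set separates them. A triple is marked if and only if its ends are separated by a set that omits its middle vertex.*

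By Fact 1, a class $M$ has a well-defined skeleton and well-defined marked paths. For $A\subseteq V$, the induced subgraphs $G[A]$ with $G\in M$ all lie in one class, denoted $M[A]$.

Let $c_n$ be the number of CGs on $n$ vertices and $N_n^I$ the number of classes under interpretation $I$, with $c_0=N_0^I=1$. We omit $I$ in statements that hold for all three interpretations.

## 4 TERMINAL SETS IN CHAIN GRAPHS

Let $T\subseteq V$ and $A=V\setminus T$. A *layer* on $T$ is a graph $\Lambda$ whose edges are lines within $T$ and arrows from $A$ to $T$. By its components we mean those in $T$. If $F$ is a CG on $A$, then $F\cup\Lambda$ is a CG.

The set $T$ is *terminal* for a class $M$ if some member of $M$ has this form. The layer is then determined by $T$ and the skeleton. A test path *fits* $T$ if its interior lies in $T$ and at least $e$ of its ends lie outside $T$.

**Lemma 1.** *(a) $T$ is terminal for $M$ if and only if every test path meeting $T$ is marked exactly when it fits $T$.*

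*(b) For each layer $\Lambda$ on $T$, the map $F\mapsto F\cup\Lambda$ induces a bijection from the classes on $A$ to the classes for which $T$ is terminal with layer $\Lambda$.*

**Proof.** Consider a test path of $F\cup\Lambda$ that meets $T$. If it has an interior vertex in $A$, then some interior vertex in $A$ is next to a vertex of $T$ on the path. The edge between them is an arrow leaving that interior vertex, so the path is unmarked. If the interior lies in $T$, then no arrow leaves it, and an end edge is an arrow exactly when its end is outside $T$. Hence the path is marked exactly when it fits $T$.

Conversely, suppose that the condition in (a) holds. Take $G\in M$, and let $\Lambda$ be the layer given by the skeleton. Then $G[A]\cup\Lambda$ has the same skeleton and marked paths as $G$. This proves (a).

The first paragraph also shows that $F\cup\Lambda$ and $F'\cup\Lambda$ are equivalent exactly when $F$ and $F'$ are. This proves (b). ∎

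For a layer on $T$ and a set $C\subseteq T$, let $bd(C)$ be the set of vertices outside $C$ that are adjacent to $C$. A set $S\subseteq T$ is *closed* in the layer if the relevant condition below holds.

- **AMP:** every line $x-y$ with $x\in S$ and $y\notin S$ has $ne[x]\subseteq ne[y]$ and $pa(y)\subseteq pa(x)$.
- **MVR:** every such line has $ne[y]\subseteq ne[x]$ and $pa(y)\subseteq pa(x)$, that is, $ad[y]\subseteq ad[x]$ in the layer.
- **LWF:** for each connected component $C$ of $S$, every vertex of $bd(C)\cap T$ is adjacent to all other vertices of $bd(C)$.

These conditions depend on the layer alone. Unions of components of the layer are always closed.

**Lemma 2.** *Let $T$ be terminal for $M$, with layer $\Lambda$. A set $S\subseteq T$ is terminal for $M$ if and only if it is closed in $\Lambda$.*

**Proof.** By Lemma 1(a), $S$ is terminal if and only if every test path meeting $S$ fits $S$ exactly when it fits $T$.

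**(1) MVR.** The triples that violate this have their middle vertex $y$ in $T\setminus S$ and an end $x$ in $S$. There are none exactly when $ad[y]\subseteq ad[x]$ for all such adjacent pairs.

**(2) AMP.** A triple fits $S$ but not $T$ when its middle vertex $x$ is in $S$, both ends are in $T$, and an end $y$ is outside $S$. Excluding this is the condition $ne[x]\subseteq ne[y]$. A triple meeting $S$ fits $T$ but not $S$ when its middle vertex $y$ is in $T\setminus S$, one end $x$ is in $S$, and the other end is in $A$. Excluding this is the condition $pa(y)\subseteq pa(x)$.

**(3) LWF.** Two vertices are the ends of a path fitting $S$ exactly when they are non-adjacent members of $bd(C)$ for some component $C$ of $S$. For the less immediate direction, take a shortest path between them through $C$. So $S$ is closed if and only if every path fitting $S$ also fits $T$.

It remains to show that, in this case, a path that fits $T$ and meets $S$ also fits $S$. A maximal run of its vertices in $S$, together with the two neighbouring vertices, fits $S$. The ends of this subpath therefore lie in $A$, so it is the whole path. ∎

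An *atom* of $M$ is a minimal nonempty terminal set. By Lemma 2, atoms are connected.

**Lemma 3.** *(a) Under AMP and MVR, distinct atoms are disjoint. Either no edge joins them, or they are single vertices that are twins.*

*(b) Under all three interpretations, every union of atoms is terminal.*

**Proof.** (a) Let $S$ and $T$ be terminal, and consider a triple meeting $S\cap T$. If it is marked, it fits both $S$ and $T$, and hence fits $S\cap T$. If it fits $S\cap T$, it fits at least one of $S$ and $T$, because $e\le1$, and hence is marked. Thus $S\cap T$ is terminal, and distinct atoms are disjoint.

Now let $S\ne T$ be atoms, with $s\in S$ adjacent to $t\in T$. A triple $(s,t,x)$ would fit $T$ but meet $S$ without fitting it, contradicting Lemma 1(a). By symmetry there is no triple $(t,s,x)$ either, so $s$ and $t$ are twins.

Any neighbour of $t$ in $T$ is then adjacent to $s$, and so is also a twin of $s$. By connectedness, all vertices of $T$ are twins of one another. Hence $\{t\}$ is closed, and $T=\{t\}$. Likewise $S=\{s\}$.

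(b) Under AMP or MVR, let $U$ be a union of atoms, and consider a triple meeting $U$. If its middle vertex is outside $U$, then it meets an atom without fitting it, so it is unmarked. Otherwise its middle vertex lies in an atom $S\subseteq U$. An end of a triple is never a twin of the middle vertex, so by (a) neither end lies in $U\setminus S$. The triple therefore fits $U$ exactly when it fits $S$, that is, exactly when it is marked.

Under LWF, let $S$ and $T$ be any terminal sets, and put $U=S\cup T$. A marked path has no end in a terminal set, and its interior lies in every terminal set that it meets. So a marked path meeting $U$ fits $U$.

Conversely, let a path fit $U$, and suppose that it meets $S$. A maximal run in $S$, with its two neighbouring vertices, fits $S$ and so is marked. Its ends lie outside $U$, so it is the whole path. Thus $U$ is terminal. ∎

For a layer $\Lambda$ on $T$, define
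$$\omega(\Lambda)=\sum_{X}(-1)^{|T\setminus X|},$$
where $X$ ranges over the subsets of $T$ that contain no nonempty closed set. Let $W_{j,m}$ be the sum of $\omega(\Lambda)$ over all $2^{\binom j2+jm}$ layers on fixed sets with $|T|=j$ and $|A|=m$. In particular, $W_{0,m}=1$.

**Theorem 4.** *For every $n\ge1$,*
$$N_n=-\sum_{j=1}^n\binom nj W_{j,n-j}\,N_{n-j}.\tag{1}$$

**Proof.** We use the standard cancellation argument of Möbius inversion (Rota, 1964). Fix a class $M$. Let $g(X)=1$ if $X$ contains no atom, and $g(X)=0$ otherwise. Put
$$\hat g(T)=\sum_{X\subseteq T}(-1)^{|T\setminus X|}g(X).$$
Then $\sum_{T\subseteq V}\hat g(T)=g(V)$. This is zero, because a childless component of any member of $M$ is terminal.

If $T$ is not terminal, then by Lemma 3(b) some $t\in T$ belongs to no atom contained in $T$. Adding or removing $t$ leaves $g$ unchanged on subsets of $T$, so $\hat g(T)=0$. If $T$ is terminal with layer $\Lambda$, then $\hat g(T)=\omega(\Lambda)$ by Lemma 2.

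Now sum over $M$. By Lemma 1(b), each pair $(T,\Lambda)$ occurs for exactly $N_{n-|T|}$ classes. ∎

**Example 1.** Let $T=\{x,y\}$. Without a line, $\omega=1$. With a line, $\omega$ is $-1$ plus the number of closed singletons. Each singleton is closed for $3^m$ of the $4^m$ choices of parents. Hence $W_{2,m}=2\cdot3^m$ under all three interpretations.

## 5 COMPARING THE INTERPRETATIONS VIA REDUCED GRAPHS

The lines within a component $\tau$ and the arrows into it form a layer on $\tau$. We call $\tau$ *irreducible* if the only closed sets of this layer are $\varnothing$ and $\tau$. A CG is *reduced* if all its components are irreducible. Both notions depend on the interpretation.

A *flip* reverses an arrow $u\to v$ for which $\{u\}$ and $\{v\}$ are components and $pa(v)=pa(u)\cup\{u\}$. The inverse of a flip is a flip.

**Lemma 5.** *A flip produces a CG. Under each interpretation, it preserves both the class and the property of being reduced.*

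**Proof.** A forbidden cycle in the new graph would use $v\to u$ and enter $v$ from some $w\in pa(u)$. Replacing $w\to v\to u$ by $w\to u$ would give a forbidden cycle in the old graph.

A test path through the edge $uv$ contains a triple $(u,v,x)$ or $(v,u,x)$. The vertex $x$ is adjacent to only one of $u$ and $v$, so it is a child of the middle vertex. The path is therefore unmarked both before and after the flip, and the class is preserved.

Finally, singleton components are irreducible, and the layers of all other components are unchanged. ∎

**Theorem 6.** *Under each interpretation, every class has a reduced member. Under AMP and MVR, two reduced CGs are equivalent if and only if they are connected by flips.*

**Proof.** Both parts are proved by induction on $|V|$. For existence, choose an atom $T$ and attach its layer to a reduced member of $M[V\setminus T]$. The result lies in $M$ by Lemma 1(b). The set $T$ is an irreducible component of it by Lemma 2.

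For the second part, Lemma 5 gives one direction. Let $G$ and $G'$ be reduced members of $M$, with childless components $S$ and $T$ respectively. By Lemma 2, both sets are atoms.

**Case 1: $S=T$.** Deleting $S$ leaves two equivalent reduced graphs. By induction they are connected by flips. These remain flips when the common layer on $S$ is attached.

**Case 2: $S\ne T$.** The sets are disjoint by Lemma 3(a). By Lemma 1(a), $T$ is terminal for $M[V\setminus S]$ and $S$ is terminal for $M[V\setminus T]$. Let $F$ be a reduced member of $M[V\setminus(S\cup T)]$. Form $G_1$ by attaching first $T$ and then $S$ to $F$, with the layers given by the skeleton. Form $G_2$ in the opposite order. Both graphs lie in $M$ by Lemma 1(b).

If no edge joins $S$ and $T$, then $G_1=G_2$, and this graph is reduced. Otherwise $S$ and $T$ are twin singletons, so $G_1$ and $G_2$ are reduced and differ by one flip. Case 1 connects $G$ to $G_1$, and $G_2$ to $G'$. ∎

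We now define the *dual* $G^*$ of a CG $G$. For each component $\tau$ and vertex $p$, let $D$ be the set of children of $p$ in $\tau$. Whenever $\varnothing\ne D\ne\tau$, replace the arrows from $p$ to $D$ by arrows from $p$ to $\tau\setminus D$.

This operation preserves the lines and the set of parents of each component. Hence $G^*$ is a CG, and $G^{**}=G$.

**Theorem 7.** *(a) Dualizing a reduced member defines a bijection from AMP classes to MVR classes. Hence $N_n^{\rm AMP}=N_n^{\rm MVR}$ for every $n$.*

*(b) On each skeleton, there are at most as many LWF classes as MVR classes. Moreover, $N_n^{\rm MVR}-N_n^{\rm LWF}$ is at least the number of MVR classes with a member that is MVR-reduced but not LWF-reduced. This number is positive for $n\ge4$.*

**Proof.** (a) Let $x$ and $y$ lie in a component $\tau$, and write $pa^*$ for parents in $G^*$. Then
$$pa^*(x)\setminus pa^*(y)=pa(y)\setminus pa(x).$$
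So $S\subseteq\tau$ is AMP-closed in $G$ if and only if every line $x-y$ with $x\in S$ and $y\in\tau\setminus S$ satisfies
$$ne[x]\subseteq ne[y]\quad\text{and}\quad pa^*(x)\subseteq pa^*(y).$$
This says precisely that $\tau\setminus S$ is MVR-closed in $G^*$. Thus $G$ is AMP-reduced if and only if $G^*$ is MVR-reduced.

Duality changes only arrows into non-singleton components. A flip examines and changes only arrows into singleton components. The two operations therefore commute, and Theorem 6 gives the bijection.

(b) We first show that an LWF-irreducible component $\tau$ is MVR-irreducible. We work in the layer of $\tau$. Suppose that $\varnothing\ne S\subsetneq\tau$ is MVR-closed, and let $C$ be a connected component of $\tau\setminus S$.

Take $x\in bd(C)\cap\tau$. Then $x\in S$, and $ad[y]\subseteq ad[x]$ for every neighbour $y\in C$ of $x$. By connectedness, $x$ is adjacent to all of $C$, so this inclusion holds for every $y\in C$. Thus $x$ is adjacent to all other vertices of $bd(C)$. It follows that $C$ is a nonempty proper LWF-closed set, a contradiction.

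Choose an LWF-reduced member of each LWF class, and map the class to the MVR class of that member. This preserves the skeleton. The chosen graphs are MVR-reduced. If two of them are MVR-equivalent, then they are connected by flips, so they are LWF-equivalent by Lemma 5. The map is therefore injective.

For a class in the image, Theorem 6 and Lemma 5 show that every MVR-reduced member is LWF-reduced. This gives the bound on the difference.

Finally, a four-cycle of lines without parents is MVR-irreducible. It is not LWF-irreducible, since two adjacent vertices form a closed set. Adding isolated vertices gives an example for every $n\ge4$. ∎

**Example 2.** The graph with lines $a-b-c$ and arrow $p\to b$ is AMP-reduced. Its dual has the same lines and the arrows $p\to a$ and $p\to c$. The bijection thus sends a model on a star to a model on a four-cycle. In particular, it need not preserve the number of edges.

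## 6 ASYMPTOTIC ENUMERATION

Put $\nu_n=n!\,2^{\binom n2}$. Let $h_j$ be the mean of $(-1)^{\text{number of components}}$ over all undirected graphs on $j$ vertices, and define
$$H(z)=\sum_{j\ge0}h_j\frac{z^j}{j!}=1-z-\frac{z^3}{24}-\frac{z^4}{64}-\frac{17z^5}{3840}+\cdots.$$
The leading term in the next lemma is due to Steinsky (2004). We include a proof because we need the error term.

**Lemma 8.** *$H$ has exactly one zero $\rho$ in $|z|\le2$. It is simple and real, and $0.94<\rho<0.95$. With $\kappa=-1/(\rho H'(\rho))>0$,*
$$\sum_{n\ge0}\frac{c_n}{\nu_n}z^n=\frac1{H(z)},\qquad \frac{c_n}{\nu_n}=\kappa\rho^{-n}+O(2^{-n}).$$

**Proof.** Inclusion–exclusion over sets of childless components gives, for $n\ge1$,
$$\sum_{j=0}^n\binom nj h_j\,2^{\binom j2+j(n-j)}c_{n-j}=0.$$
Dividing by $\nu_n$ gives the generating function. Since $|h_j|\le1$, on $|z|=2$ we have
$$|H(z)-(1-z)|\le\tfrac13+\tfrac14+\sum_{j\ge5}\frac{2^j}{j!}<0.98<|1-z|.$$
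By Rouché's theorem, there is exactly one zero in the disc, counted with multiplicity.

On $[0,1]$, the terms of $H$ of degree at least six total less than $0.0017$ in absolute value. The displayed terms then give $H(0.94)>0>H(0.95)$. The asymptotic formula follows by subtracting the pole of $1/H$ and applying Cauchy's estimate. The constant $\kappa$ is nonzero, and it is positive because $c_n>0$. ∎

Write $u_n=N_n/\nu_n$. Let $w_{j,m}=W_{j,m}/2^{\binom j2+jm}$, the mean of $\omega$ over uniformly random layers.

**Theorem 9.** *Under each interpretation,*
$$\frac{N_n}{c_n}=r+O\big((3/4)^n\big),\qquad r=1-\sum_{m\ge0}u_m\rho^m\sum_{j\ge0}w_{j,m}\frac{\rho^j}{j!}.\tag{2}$$
*The outer series converges geometrically, and*
$$0<r_{\rm LWF}<r_{\rm AMP}=r_{\rm MVR}.$$
*In particular, $N_n\sim r\kappa\,n!\,2^{\binom n2}\rho^{-n}$, and the mean size of a class tends to $1/r$.*

**Proof.** **(1) Most layers have no nontrivial closed sets.** Under each interpretation, a line leaving a closed set has ends with nested parent sets. Suppose that no two vertices of a layer have nested parent sets. Its closed sets are then exactly the unions of components. The sum defining $\omega$ factors over the components, and each component $C$ contributes
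$$\sum_{X\subsetneq C}(-1)^{|C\setminus X|}=-1.$$

In a random layer, $pa(x)\subseteq pa(y)$ has probability $(3/4)^m$ for $x\ne y$. Also $|\omega|\le2^j$ for every layer. Hence
$$|w_{j,m}-h_j|\le(2^j+1)\,j^2\,(3/4)^m.\tag{3}$$

**(2) Convergence.** Dividing (1) by $\nu_n$ gives $\sum_{j+m=n}w_{j,m}u_m/j!=0$ for $n\ge1$. As formal power series, therefore,
$$\sum_{n\ge0}u_nz^n=\frac{1-R(z)}{H(z)},\qquad R(z)=\sum_{j,m\ge0}(w_{j,m}-h_j)\,u_m\frac{z^{j+m}}{j!}.$$

Since $N_m\le c_m$, Lemma 8 gives $u_m=O(\rho^{-m})$. Let $a_k$ be $\rho^k$ times the coefficient of $z^k$ in $1-R(z)$. By (3), for $k\ge1$,
$$|a_k|=O\Big((3/4)^k\sum_{j\ge0}(2^j+1)j^2\frac{(4\rho/3)^j}{j!}\Big)=O\big((3/4)^k\big).$$
Using Lemma 8 again, together with $\rho/2<3/4$, we obtain
$$u_n\rho^n=\sum_{k=0}^na_k\Big(\kappa+O\big((\rho/2)^{n-k}\big)\Big)=\kappa\big(1-R(\rho)\big)+O\big((3/4)^n\big).$$

Dividing by $c_n\rho^n/\nu_n$ proves convergence, with $r=1-R(\rho)$. Because $H(\rho)=0$, this is the series in (2), and by (3) its $m$th term is $O((3/4)^m)$. Theorem 7(a) gives $r_{\rm AMP}=r_{\rm MVR}$.

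**(3) A large family of inequivalent graphs.** For large $n$, put $k=\lceil\log_{4/3}(2n^2)\rceil$ and $q=n-k-4$. Fix a partition $V=Z\cup P\cup Q$ into sets of sizes $4$, $k$, and $q$. Let $\mathcal F$ consist of the CGs with the following properties:

- $Z$ carries a fixed four-cycle of lines, and there are no other edges within $Z\cup P$.
- $Q$ carries an arbitrary CG.
- All remaining edges are arrows from $Z\cup P$ to $Q$.
- For distinct $x,y\in Q$, the set $P_x=pa(x)\cap P$ is not contained in $P_y$.

Uniformly random arrows violate the last condition with probability at most $q^2(3/4)^k\le1/2$. Thus $|\mathcal F|\ge\frac12\,2^{(k+4)q}c_q$, and Lemma 8 gives
$$\frac{|\mathcal F|}{c_n}\ge\frac12\cdot\frac{c_q/\nu_q}{c_n/\nu_n}\cdot\frac{q!}{n!}\cdot2^{-\binom{k+4}2}\ge\exp\big(-O(\log^2n)\big).\tag{4}$$

For adjacent $x,y\in Q$, choose $p\in P_x\setminus P_y$ and $p'\in P_y\setminus P_x$. Under LWF, an arrow $x\to y$ lies on the marked path $x\to y\leftarrow p'$, and a line $x-y$ lies on the marked path $p\to x-y\leftarrow p'$. Under MVR, the triple $(p,x,y)$ is unmarked exactly when $x\to y$. Under either interpretation, the class therefore determines every edge within $Q$. So the members of $\mathcal F$ are pairwise inequivalent under both.

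The components in $Q$ are irreducible, since their parent sets are not nested. As in the proof of Theorem 7(b), the component $Z$ is MVR-irreducible but not LWF-irreducible. Every member of $\mathcal F$ is thus MVR-reduced but not LWF-reduced. Consequently,
$$N_n^{\rm LWF}\ge|\mathcal F|,\qquad N_n^{\rm MVR}-N_n^{\rm LWF}\ge|\mathcal F|.$$

**(4) Strict inequalities.** If $r_{\rm LWF}=0$ or $r_{\rm MVR}\le r_{\rm LWF}$, then (2) and the last display give $|\mathcal F|/c_n=O((3/4)^n)$. This contradicts (4). ∎

**Theorem 10.** *(a) Under each interpretation, the fraction of CG models that are DAG models is asymptotic to a positive constant times $(\rho/\rho_0)^n$. Here $\rho_0\approx1.488$, so $\rho/\rho_0\approx0.64$.*

*(b) The fraction of AMP models that are also MVR models is $O(0.93^n)$.*

**Proof.** (a) The number of DAGs is asymptotic to a positive constant times $\nu_n\rho_0^{-n}$, where $\rho_0$ is the least positive zero of $\sum_j(-z)^j/\nu_j$ (Robinson, 1973; Stanley, 1973). The ratio of DAG classes to DAGs has a positive limit (Schmid and Sly, 2022, Theorem 1.3). Now apply Theorem 9.

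(b) By Fact 2, a shared model gives an AMP graph $G$ and an MVR class $M$ with the same skeleton and the same marked triples. We claim that $M$ has a member whose components are all complete (compare Sonntag and Peña, 2015).

Let $T$ be an atom of $M$. By Lemma 1(a), every triple with its middle vertex in $T$ is marked. Let $\sigma$ be a component of $G[T]$ with no parent in $T$. If $y\in\sigma$ is adjacent to $x\in T\setminus\sigma$, then $y\to x$ in $G$. A triple $(x,y,z)$ would then be unmarked in $G$, so $ad[y]\subseteq ad[x]$.

Hence $T\setminus\sigma$ is MVR-closed, and minimality gives $T=\sigma$. A triple within $T$ would consist of two lines of $G$ and so be unmarked under AMP. There is therefore no such triple, and the connected set $T$ is complete. Induction on $V\setminus T$ and Lemma 1(b) prove the claim.

We count CGs with complete components as in Lemma 8. The number $h_j$ is replaced by $2^{-\binom j2}\beta_j$, where $\beta_j$ sums $(-1)^{\text{number of blocks}}$ over the partitions of a $j$-set. The generating function is $1/H_1$, where
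$$H_1(z)=1-z+\frac{z^3}{48}+\frac{z^4}{1536}-\frac{z^5}{61440}+\cdots.$$
Since $|\beta_j|\le j!$, the coefficient of $z^j$ is at most $2^{-\binom j2}$ in absolute value. Rouché's theorem again gives a single simple zero $\rho_1$ in $|z|\le2$. Also $H_1(1.022)>0>H_1(2)$, so $\rho_1>1.022$.

There are thus $O(\nu_n\rho_1^{-n})$ shared models. The result follows from Theorem 9 and $\rho/\rho_1<0.95/1.022<0.93$. ∎

## 7 SAMPLING CHAIN GRAPH MODELS

By Theorem 9, rejection sampling from graphs to classes is efficient.

> **Algorithm 1: Uniform generation of a CG model**
>
> **Input:** $n$ and an interpretation.
> **Output:** a member of a uniformly random class.
>
> 1. Draw a CG $G$ on $n$ vertices uniformly at random.
> 2. Compute the canonical member of the class of $G$.
> 3. If it equals $G$, return $G$. Otherwise go to line 1.

**Phase 1: Drawing a graph.** We build the graph one level of components at a time, as Kuipers and Moffa (2015) do for DAGs.

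**Phase 2: Finding the canonical member.** An LWF class has a unique member with the most lines (Frydenberg, 1990). It can be computed from any member in polynomial time (Volf and Studený, 1999; Roverato, 2005). Under AMP and MVR, we take the least vertex that lies in a terminal set, and the smallest terminal set $T$ containing it. We attach the layer of $T$ to the canonical member of $M[V\setminus T]$.

**Computational Complexity Analysis of Algorithm 1.** Appendix A shows that each round takes expected polynomial time. Exactly one graph in each class is accepted, so the output class is uniform. The expected number of rounds is $c_n/N_n$, which is bounded by an absolute constant by Theorem 9.

The number $c_n$ is computable in polynomial time. Hence the acceptance rate over $O(\varepsilon^{-2}\log(1/\delta))$ rounds also estimates $N_n$ to relative error $\varepsilon$, with probability at least $1-\delta$.

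## 8 NUMERICAL EVALUATION

We evaluated (1) by hand for $n\le5$, using the coefficients in Appendix B. No proof depends on these values. The DAG column is from Gillispie and Perlman (2001).

| $n$ | CGs | DAG models | LWF models | AMP or MVR models |
|---|---|---|---|---|
| 2 | 4 | 2 | 2 | 2 |
| 3 | 50 | 11 | 11 | 11 |
| 4 | 1688 | 185 | 200 | 224 |
| 5 | 142624 | 8782 | 11519 | 14869 |

**Some observations:** (1) The LWF values agree with the enumeration of Volf and Studený (1999).

(2) On four vertices, the 39 AMP models that are not DAG models comprise 12 on paths, 12 on stars, and 15 on four-cycles. The 39 MVR models comprise 12 on paths and 27 on four-cycles. So no bijection between the two families can preserve the number of edges.

(3) A cyclic shift of five labels fixes exactly four classes under each interpretation, one on each invariant skeleton. This forces $N_5\equiv4\pmod5$, as in the table.

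## 9 DISCUSSION AND CONCLUSION

Measured by the number of models, AMP and MVR are exactly equally expressive, and LWF falls behind by an asymptotically constant factor. All three exceed DAGs by the same exponential factor. Replacing graphs by classes shrinks the unrestricted search space by only a bounded factor. The choice between AMP and MVR still matters, since almost every model of one is unavailable to the other.

Two computational questions remain open. The coefficients of (1) are sums over layers, so the recurrence does not give exact counts in polynomial time. We have also not evaluated the limits in (2) numerically, and so have not confirmed that their quotient is near the simulated value of two.

Our asymptotic results concern all CGs, most of which are dense. The first assertion of Theorem 7(b) holds under any restriction on the skeleton, but the growth rates of sparse families require a separate analysis.

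## References

Andersson, S. A., Madigan, D., and Perlman, M. D. (2001). Alternative Markov properties for chain graphs. *Scand. J. Statist.* 28.

Andersson, S. A., and Perlman, M. D. (2006). Characterizing Markov equivalence classes for AMP chain graph models. *Ann. Statist.* 34. arXiv:math/0607037.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

Cox, D. R., and Wermuth, N. (1993). Linear dependencies represented by chain graphs. *Statist. Sci.* 8.

Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Statist.* 17.

Gillispie, S. B., and Perlman, M. D. (2001). Enumerating Markov equivalence classes of acyclic digraph models. *UAI*.

Jahn, E., Eberhardt, F., and Schulman, L. J. (2025). Lower bounds on the size of Markov equivalence classes. arXiv:2506.20933.

Kuipers, J., and Moffa, G. (2015). Uniform random generation of large acyclic digraphs. *Statist. Comput.* 25.

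Lauritzen, S. L., and Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* 17.

Levitz, M., Perlman, M. D., and Madigan, D. (2001). Separation and completeness properties for AMP chain graph Markov models. *Ann. Statist.* 29.

Peña, J. M. (2007). Approximate counting of graphical models via MCMC. *AISTATS*.

Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* 30.

Robinson, R. W. (1973). Counting labeled acyclic digraphs. In *New Directions in the Theory of Graphs*.

Rota, G.-C. (1964). On the foundations of combinatorial theory I. *Z. Wahrscheinlichkeitstheorie* 2.

Roverato, A. (2005). A unified approach to the characterization of equivalence classes of DAGs, chain graphs with no flags and chain graphs. *Scand. J. Statist.* 32.

Schmid, D., and Sly, A. (2022). On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395.

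Sonntag, D., and Peña, J. M. (2015). Chain graph interpretations and their relations revisited. *Int. J. Approx. Reason.* 58.

Sonntag, D., and Peña, J. M. (2016). On expressiveness of the chain graph interpretations. *Int. J. Approx. Reason.* 68.

Sonntag, D., Peña, J. M., and Gómez-Olmedo, M. (2015). Approximate counting of graphical models via MCMC revisited. *Int. J. Intell. Syst.* 30.

Stanley, R. P. (1973). Acyclic orientations of graphs. *Discrete Math.* 5.

Steinsky, B. (2003). Enumeration of labelled chain graphs and labelled essential directed acyclic graphs. *Discrete Math.* 270.

Steinsky, B. (2004). Asymptotic behaviour of the number of labelled essential acyclic digraphs and labelled chain graphs. *Graphs Combin.* 20.

Volf, M., and Studený, M. (1999). A graphical characterization of the largest chain graphs. *Int. J. Approx. Reason.* 20.

Wermuth, N., and Sadeghi, K. (2012). Sequences of regressions and their independences. *TEST* 21.

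## Appendix A: Correctness of Algorithm 1

**Lemma 11.** *A uniformly random CG can be drawn in expected polynomial time.*

**Proof.** Give level one to the parentless components. Give each other component a level one greater than the highest level of its parents. A CG is then uniquely a sequence of nonempty layers in which every component above the first level has a parent in the preceding level.

Suppose that $m$ vertices have been placed, $s$ of them in the latest level. A new component on $k$ given vertices can be formed in
$$b_k=g_k\big(2^{km}-2^{k(m-s)}\big)$$
ways, where $g_k$ is the number of connected graphs on $k$ vertices. For $m=0$, take $b_k=g_k$.

The number $L_j(m,s)$ of possible next levels on $j$ given vertices satisfies
$$L_0=1,\qquad L_j=\sum_{k=1}^j\binom{j-1}{k-1}b_kL_{j-k}.$$
The case $m=0$, where $L_j=2^{\binom j2}$, also determines the $g_k$. The number of ways to complete the graph satisfies
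$$D(n,s)=1,\qquad D(m,s)=\sum_{j=1}^{n-m}\binom{n-m}jL_j(m,s)\,D(m+j,j).$$

These are polynomially many nonnegative integers, each of $O(n^2)$ bits. Choose the sizes of levels and components in proportion to the summands, and choose their labels uniformly. Draw the lines and the incoming arrows of each component by rejection. Each trial succeeds with probability at least $1/2$; for the lines, this holds because a graph or its complement is connected. Every CG is produced with probability $1/D(0,0)$. ∎

**Lemma 12.** *Under AMP and MVR, the canonical member is well defined, belongs to the class, and can be computed in polynomial time.*

**Proof.** By Lemma 1(a), $T$ is terminal exactly when every triple $(x,y,z)$ satisfies the following conditions.

- If the triple is marked and $x$ or $z$ lies in $T$, then $y\in T$.
- Under AMP, a marked triple does not have both ends in $T$, and an unmarked triple with $y\in T$ has both ends in $T$.
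- Under MVR, an unmarked triple has $y\notin T$.

Each condition is either an implication between memberships or a prohibition on containing a given set. Close $\{v\}$ under the implications. If the result violates a prohibition, then no terminal set contains $v$. Otherwise the result is the smallest terminal set containing $v$.

Some vertex succeeds, because a nonempty terminal set exists. The computation takes polynomial time and uses only the skeleton and the marks, so its output depends only on the class. The output belongs to the class by Lemma 1(b) and induction. ∎

## Appendix B: Coefficients Used in Section 8

The weight $\omega$ is multiplicative over the components of a layer. If $K_{j,m}$ denotes its sum over connected layers, then
$$W_{j,m}=\sum_{k=1}^j\binom{j-1}{k-1}K_{k,m}W_{j-k,m}.$$
Under all three interpretations, $K_{1,m}=-2^m$, $K_{2,m}=2\cdot3^m-4^m$, and $K_{4,0}=-2$. The remaining values needed for $n\le5$ are as follows.

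| | LWF | AMP or MVR |
|---|---|---|
| $K_{3,m}$ | $-4\cdot8^m+6\cdot6^m+9\cdot5^m-12\cdot4^m$ | $-4\cdot8^m+6\cdot6^m+3\cdot5^m-6\cdot4^m$ |
| $K_{4,1}$ | $40$ | $-80$ |
| $K_{5,0}$ | $-63$ | $-53$ |

For $n=5$, recurrence (1) reads
$$N_5^{\rm LWF}=16000-5940+1900-540+99=11519,$$
$$N_5^{\rm AMP}=N_5^{\rm MVR}=17920-5940+2980-180+89=14869.$$
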